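# Collinearity, concurvity and the oracle property of smooth backfitting for log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle results for additive models require that no function of one covariate is close to a sum of functions of the others. For design densities within a constant factor of a log-concave density, we replace this requirement by a condition on the number $d$ of covariates and the ordinary variance inflation factor $\nu$ of the covariate of interest. The component is estimated on a central interval of that covariate. We assume bounded second derivatives and five error moments. If $d\nu=o(n^{1/5})$, undersmoothed local linear smooth backfitting followed by one smoothing step is uniformly equivalent to the local linear oracle estimator. If $d\ge4$ and this condition fails, no estimator has that property over the whole class, even for uniform designs on convex bodies. For uncorrelated covariates the critical dimension is therefore $n^{1/5}$. For $d\ge4$ and $d\nu\le n^{1/4}/\log n$, the minimax rate for the squared $L_2$ error is $n^{-4/5}+d\nu/n$.

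## 1 Introduction

We observe $n$ independent copies of $(Y,X)$ in the additive model
$$Y=m_1(X_1)+\dots+m_d(X_d)+\varepsilon ,\tag{1}$$
and want to estimate $m_1$. An estimator has the oracle property if it is asymptotically equivalent to the smoother that one would use if $m_2,\dots,m_d$ were known. Mammen, Linton and Nielsen (1999) established this property for local linear smooth backfitting. Hiabu, Mammen and Meyer (2022), building on Mammen et al. (2001), wrote that estimator as an orthogonal projection of the data. They defined it on general domains and proved the oracle expansion for fixed $d$ on a product of intervals.

The projection argument depends on the gap between the functions of $X_1$ and the sums of functions of the other covariates. A small gap is known as concurvity (Buja, Hastie and Tibshirani, 1989). After their Lemma 3, Hiabu et al. remark that the gap should be large for orthogonal covariates and small for highly correlated ones. For arbitrary designs the first part fails, since $X_1$ can be a function of $X_2$ and yet be uncorrelated with it. We ask for which designs linear correlation does control the gap, and what this means for the oracle property.

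Earlier work usually assumes the gap or derives it from bounds on the joint density over a box, as in Stone (1985). Wahl (2014) allows $d$ to grow, with risk bounds that depend on a minimal angle and a Hilbert–Schmidt norm. Gregory, Mammen and Wahl (2021) treat sparse models. Ferrere, Gamboa and Loubes (2026) obtain minimax rates in growing dimension when the joint density is bounded above and below uniformly in $d$, and name this assumption as their main limitation. Jiang, Fan and Fan (2010) study a working model in which correlations tend to one. Closest to our question are Guo and Zhang (2022). They show that the extreme eigenvalues of the nonlinear and linear correlation matrices coincide for pairwise Gaussian designs.

We answer the question for densities within a constant factor of a log-concave density, when $m_1$ is estimated on a central interval. The class contains the normal laws and the uniform law on every convex body. Let $R_1$ be the multiple correlation of $X_1$ with the other covariates, and let $\nu$ be a bound for the variance inflation factor $1/(1-R_1^2)$. The squared gap is then at least of order $1/(d\nu)$. Under the usual second order smoothness, the oracle property can be achieved throughout the class exactly when
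$$d\,\nu=o(n^{1/5})$$
(for the necessity we take $d\ge4$). The condition involves only the correlation matrix. The estimator uses neither the design density nor its support, and the density need not be continuous.

The estimator follows the two-step scheme of Horowitz, Klemelä and Mammen (2006). We condition on the nuisance covariates, as Donald and Newey (1994) do for series estimators. The geometric input is Proposition 1. We derive it from the tensor estimate that OpenAI (2026) introduced to prove the logarithmic Brunn–Minkowski conjecture, and we claim no novelty for that method.

Section 2 defines the estimator. Section 3 bounds the gap in the population and in the sample. Section 4 contains the oracle expansion and the lower bound. The appendices prove Proposition 1.

## 2 Local linear smoothing and the class of designs

We choose the units of $X_1$ so that the interval of interest is $[0,1]$, and write $X_{-1}=(X_2,\dots,X_d)$ with $d\ge2$. Fix $\alpha\in(0,1/3]$, $B\ge7$ and $c_h>0$.

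**(A1)** The kernel $\kappa$ is a symmetric Lipschitz density on $\mathbb R$. It is positive on $(-1,1)$ and zero elsewhere.

**(A2)** The vector $X$ has a density $p$ with $B^{-1}p_0\le p\le Bp_0$ for some log-concave density $p_0$. Each of the events $\{X_1<0\}$, $\{0\le X_1\le1\}$ and $\{X_1>1\}$ has probability at least $\alpha$. Moreover $\operatorname{Var}X_j\le1$ for $j\ge2$, and $1/(1-R_1^2)\le\nu$.

**(A3)** Model (1) holds with $|m_j''|\le B$ on $\mathbb R$ and $\int_0^1m_1=0$. The errors satisfy $E[\varepsilon\mid X]=0$ and $E[|\varepsilon|^5\mid X]\le B$.

**(A4)** The bandwidths are $g=(nd^2)^{-1/4}$ and $h=c_hn^{-1/5}$.

The numbers $d$ and $\nu$ and the law of $(Y,X)$ may depend on $n$. Constants $c,C>0$ depend only on $\alpha,B,\kappa,c_h$ and may change from line to line. All stochastic orders are uniform over the models satisfying the assumptions. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to Lebesgue measure on $[0,1]$. We put
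$$L=\sqrt{d\nu}.$$

We discard the observations with $X_{i1}\notin[0,1]$, number the others $1,\dots,N$, and write $T_i=X_{i1}$ and $Z_i=X_{i,-1}$. Up to an event of probability $e^{-cn}$ we have $N\ge\alpha n/2$. In the proofs of the upper bounds we condition on the retained indices and assume this inequality. The pairs $(T_i,Z_i)$ are then independent copies of a pair $(T,Z)$ that has the law of $X$ given $X_1\in[0,1]$.

Let $\mathcal X_1=[0,1]$ and $\mathcal X_j=\mathbb R$ for $j\ge2$. For a bandwidth $b$ put
$$K^j_b(u,x)=\kappa\Big(\frac{u-x}b\Big)\Big/\int_{\mathcal X_j}\kappa\Big(\frac{u-y}b\Big)dy .$$
Let $\mathcal H$ be the Hilbert space of functions $F(i,x)$ with inner product
$$\langle F,F'\rangle_n=\frac1N\sum_{i=1}^N\int_{\mathcal X_1\times\dots\times\mathcal X_d} F(i,x)F'(i,x)\prod_{j=1}^dK_g^j(X_{ij},x_j)\,dx .$$
We identify $\mathbb R^N$ with the functions that do not depend on $x$. The projection $F^\circ$ of $F$ onto $\mathbb R^N$ is obtained by integrating out $x$. Let $\mathcal H_j$ consist of the elements of the form
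$$F_j(i,x)=f_j(x_j)+f_j^{(1)}(x_j)(X_{ij}-x_j),$$
and put $\mathcal N=\mathcal H_2+\dots+\mathcal H_d$ and $\mathcal H_{add}=\mathcal H_1+\mathcal N$. This is the construction of Hiabu et al. with null elements removed and constants included in each $\mathcal H_j$. The kernel is a product, so $F=\sum_jF_j$ satisfies
$$\|F\|_n^2=\|F^\circ\|_n^2+\sum_j\|F_j-F_j^\circ\|_n^2 .\tag{2}$$

Each $\mathcal H_j$ is closed, its projection being the weighted least squares fit of a line at every $x_j$. The closed spaces $\{F_j\in\mathcal H_j:F_j^\circ=0\}$ are mutually orthogonal and have finite codimension in $\mathcal H_j$. Hence $\mathcal N$ and $\mathcal H_{add}$ are closed. The smooth backfitting fit is the projection of $Y$ onto $\mathcal H_{add}$. We write it as
$$\hat F=\hat F_1+\hat G,\qquad \hat F_1\in\mathcal H_1,\quad\hat G\in\mathcal N .$$

We now update the first component once, using the bandwidth $h$. Put $v_{x,l}(t)=K^1_h(t,x)\{(t-x)/h\}^l$. Let $(a_0(x),a_1(x))$ be the first row of the inverse of the matrix $M(x)$ with entries $N^{-1}\sum_iv_{x,k+l}(T_i)$, $k,l\in\{0,1\}$. The local linear weights and their centred versions are
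$$\ell_i(x)=a_0(x)v_{x,0}(T_i)+a_1(x)v_{x,1}(T_i),\qquad w_i(x)=\ell_i(x)-\int_0^1\ell_i(y)\,dy .$$
With $\eta_i=\sum_{j\ge2}m_j(X_{ij})$, the estimator and its oracle counterpart are
$$\hat m_1(x)=\langle w(x),Y-\hat G^\circ\rangle_n,\qquad \tilde m_1(x)=\langle w(x),Y-\eta\rangle_n .\tag{3}$$
Both are set to zero if some $M(x)$ is singular. Note that $\sum_iw_i(x)=0$.

## 3 The gap and uniqueness of the estimator

We start with the population. The following bound holds for all predictors $\psi$, additive or not.

**Theorem 1.** *Assume (A2). For every $u\in L_2[0,1]$ and every measurable $\psi$,*
$$\operatorname{Var}u(T)\le C\,d\nu\;E\{u(T)-\psi(Z)\}^2 .$$

Theorem 4(i) below shows that the order $d\nu$ is attained by an additive $\psi$.

**Remark 1.** The restriction to a central interval cannot be dropped, even for $d=2$. Let $(s,y)$ have density proportional to $e^{-s}$ on $\{0\le s\le R,\ |y|\le1-s/R\}$, and put $X_1=s+y$, $X_2=s-y$. The correlation tends to $1/2$ as $R\to\infty$. Let $u$ be a fixed smooth bump, translated to have support $[R-3,R-1]$. Then $|y|\le4/R$ wherever $u(X_1)$ or $u(X_2)$ is nonzero. Hence $E\{u(X_1)-u(X_2)\}^2=O(R^{-2})\operatorname{Var}u(X_1)$.

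The next proposition is proved in Appendix B.

**Proposition 1.** *Assume (A2). The first marginal $p_{0,1}$ of $p_0$ satisfies $c\le p_{0,1}\le C$ on $[0,1]$. Moreover,*
$$\int\{p_0(t,z)-p_0(s,z)\}_+\,dz\le CL\,|t-s|,\qquad t,s\in[0,1].\tag{4}$$

In particular, the density of $T$ lies between two positive constants. For a function $u$ on $[0,1]$ write
$$\bar u(Z)=E[u(T)\mid Z],\qquad \mathcal D(u)=E\{u(T)-\bar u(Z)\}^2 .$$
Divide $[0,1]$ into $r$ equal intervals, which we call coarse cells. Let $u_j$ be the Lebesgue average of $u$ on the $j$th cell. Let $u^\flat$ be the step function with these values, and put $u^\sharp=u-u^\flat$.

**Lemma 1.** *Assume (A2). One can choose $r$ with $L\le r\le CL$ such that the following hold.*

*(i) For all $u\in L_2[0,1]$,*
$$\|u^\sharp\|_2^2\le C\mathcal D(u),\qquad |u_j-u_k|^2\le C\,r\,|j-k|\,\mathcal D(u).$$

*(ii) If $\|v\|_1\le1$ and $\|v\|_\infty\le H$ with $H\ge4$, then $E\bar v(Z)^2\le CL\log H$.*

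*Proof.* Put $q(t,s)=\int\min\{p_0(t,z),p_0(s,z)\}dz$. By (4) we can choose $r$ so that $q(t,s)\ge c$ whenever $|t-s|\le2/r$. Moreover,
$$\{u(t)-u(s)\}^2q(t,s)\le2\int\{u(t)-\bar u(z)\}^2p_0(t,z)dz+2\int\{u(s)-\bar u(z)\}^2p_0(s,z)dz .$$
Integrate over these pairs $(t,s)$ and use $p_0\le Bp$. This gives
$$\iint_{|t-s|\le2/r}\{u(t)-u(s)\}^2\,dt\,ds\le C\mathcal D(u)/r .$$
Pairs in the same cell yield $\|u^\sharp\|_2^2\le C\mathcal D(u)$. Pairs in adjacent cells yield $\sum_j(u_{j+1}-u_j)^2\le Cr\mathcal D(u)$. The Cauchy–Schwarz inequality completes the proof of (i).

For (ii) we may assume $v\ge0$. Put $f(z)=\int_0^1p_0(t,z)dt$ and $\pi(t,z)=p_0(t,z)/f(z)$. Then $\bar v\le B^2\bar v_0$, where $\bar v_0(z)=\int v(t)\pi(t,z)dt\le H$. The density of $Z$ is at most $Cf$.

Apply Jensen's inequality to the convex function that equals $y^2$ on $[0,H]$ and $2Hy-H^2$ beyond. It gives $\bar v_0^2\le2\int v\,\pi\min(\pi,H)\,dt$. Therefore
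$$E\bar v(Z)^2\le C\sup_t\int_0^H\mu_t(\lambda)\,d\lambda,\qquad \mu_t(\lambda)=\int p_0(t,z)\mathbf 1\{\pi(t,z)>\lambda\}\,dz .$$
Always $\mu_t\le C$. For $\lambda\ge4$ let $J\subset[0,1]$ be an interval of length $a=2/\lambda$ with endpoint $t$. If $\pi(t,z)>\lambda$, then $\int_Jp_0(s,z)ds\le ap_0(t,z)/2$, and so
$$\frac a2\,p_0(t,z)\le\int_J\{p_0(t,z)-p_0(s,z)\}_+ds .$$
Now (4) gives $\mu_t(\lambda)\le CL/\lambda$, which proves (ii). ∎

*Proof of Theorem 1.* By Lemma 1(i), $\operatorname{Var}u(T)\le C\|u^\sharp\|_2^2+C\max_j|u_j-u_1|^2\le Cr^2\mathcal D(u)$. Also $\mathcal D(u)\le E\{u(T)-\psi(Z)\}^2$. ∎

We turn to the empirical norm. In the rest of this section we assume that $n$ is large and
$$d\nu\le n^{1/4}/\log n .\tag{5}$$
This implies $n^{-3/8}\le g\le n^{-1/4}$ and $r^2\le C/g$.

**Theorem 2.** *Assume (A1), (A2), (A4) and (5). With probability at least $1-C/\log n$, all $F_1\in\mathcal H_1$ and $G\in\mathcal N$ satisfy*
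$$\min_{a\in\mathbb R}\|F_1-a\|_n\le C\sqrt{d\nu}\;\|F_1+G\|_n .$$
*On this event $\hat F_1$ and $\hat G$ are unique up to constants, and $\hat m_1$ is unique.*

For the proof we split each coarse cell into equal fine cells of length between $g/4$ and $g/2$. Let $U$ be the space of functions that are affine on each fine cell. Its dimension is at most $8/g$, and it contains $u^\flat$ for every $u$.

We also write $u$ and $\bar u$ for the vectors $(u(T_i))_i$ and $(\bar u(Z_i))_i$, and put $\xi_u=u-\bar u$. Enlarge the nuisance space to
$$\mathcal N^+=\mathcal N+\{\bar u:u\in U\}.$$
Let $S$ be the symmetric $N\times N$ matrix for which $\langle y,Sy\rangle_n$ is the squared norm of the projection of $y\in\mathbb R^N$ onto $\mathcal N^+$. This matrix depends only on $Z_1,\dots,Z_N$. Given these variables, the entries of $\xi_v$ are independent and centred, for any fixed bounded $v$. Hence
$$E[\langle\xi_v,S\xi_v\rangle_n\mid Z_1,\dots,Z_N]=\frac1N\sum_iS_{ii}\operatorname{Var}(v(T_i)\mid Z_i).\tag{6}$$

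**Lemma 2.** *We have $E\operatorname{tr}S\le Cd\log n/g$.*

*Proof.* Define $S_{\mathcal N}$ and $S_j$ in the same way from $\mathcal N$ and $\mathcal H_j$. Each added dimension raises the trace by at most one, so $\operatorname{tr}S\le\operatorname{tr}S_{\mathcal N}+8/g$.

Let $O_j:\mathcal H_j\to\mathbb R^N$ be the map $F_j\mapsto F_j^\circ$, so that $O_jO_j^*=S_j$. For $\epsilon>0$ put
$$A_j=O_j\{(1+\epsilon)I-O_j^*O_j\}^{-1}O_j^*=S_j\{(1+\epsilon)I-S_j\}^{-1},\qquad A=\sum_{j\ge2}A_j .$$
By (2) and the ridge regression formula,
$$\sup_{G=F_2+\dots+F_d}\Big\{2\langle y,G\rangle_n-\|G\|_n^2-\epsilon\sum_j\|F_j\|_n^2\Big\}=\langle y,A(I+A)^{-1}y\rangle_n .$$
The left side increases to $\langle y,S_{\mathcal N}y\rangle_n$ as $\epsilon\downarrow0$. Since $A\succeq A_j$,
$$\operatorname{tr}A(I+A)^{-1}\le\sum_j\operatorname{tr}A_j(I+A_j)^{-1}=\sum_j\frac{\operatorname{tr}S_j}{1+\epsilon}.$$
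Thus $\operatorname{tr}S_{\mathcal N}\le\sum_{j\ge2}\operatorname{tr}S_j$.

Fix $j\ge2$. Put $k_i=K_g^j(X_{ij},x)$, $\phi_i=(1,X_{ij}-x)^\top$ and $M_j=N^{-1}\sum_ik_i\phi_i\phi_i^\top$, and let $M_j^+$ be the pseudoinverse. The formula for the local linear fit gives
$$\operatorname{tr}S_j=\int\frac1N\sum_ik_i^2\,\phi_i^\top M_j^+\phi_i\,dx\le\frac Cg\int\operatorname{rank}M_j(x)\,dx\le\frac Cg\Big(\max_iX_{ij}-\min_iX_{ij}+2g\Big).$$
Under $p_0$ the variable $X_j$ is log-concave with variance at most $B$, so it has exponential tails. The law of $(T,Z)$ is bounded by a constant times $p_0$. The expected range is therefore at most $C\log n$. ∎

Let $\mathcal A_0$ be the event that the $T_i$ are distinct and that each interval $J\subset[0,1]$ of length $|J|\ge n^{-1/2}$ contains between $cN|J|$ and $CN|J|$ of them. Let $\mathcal A$ be the event that $\mathcal A_0$ holds and, for all $u\in U$,
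$$\tfrac12\mathcal D(u)\le\|\xi_u\|_n^2\le\tfrac32\mathcal D(u),\qquad\langle\xi_u,S\xi_u\rangle_n\le\tfrac14\mathcal D(u).\tag{7}$$

**Lemma 3.** *We have $P(\mathcal A)\ge1-C/\log n$.*

*Proof.* Chernoff bounds on a grid show that $\mathcal A_0$ fails with probability at most $Ce^{-c\sqrt n}$.

An affine function on an interval $J$ satisfies $\sup_Ju^2\le4|J|^{-1}\int_Ju^2$. With Lemma 1(i), this gives for $u\in U$
$$(\sup u-\inf u)^2\le C(g^{-1}+r^2)\mathcal D(u)\le\Lambda\,\mathcal D(u),\qquad\Lambda=C/g .$$
Choose a basis $e_1,\dots,e_m$ of $U$ modulo constants that is orthonormal for $\mathcal D$. For all $t$ and $z$,
$$\sum_k\{e_k(t)-\bar e_k(z)\}^2=\sup_{u\in U,\ \mathcal D(u)=1}\{u(t)-\bar u(z)\}^2\le\Lambda .$$
The Gram matrix $\Gamma=(\langle\xi_{e_k},\xi_{e_l}\rangle_n)_{k,l}$ has mean $I$, and $E\|\Gamma-I\|_{HS}^2\le\Lambda m/N$. By (6),
$$E\sum_k\langle\xi_{e_k},S\xi_{e_k}\rangle_n\le\Lambda\,E\operatorname{tr}S/N .$$
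By Lemma 2 and (5), both bounds are at most $Cd\log n/(ng^2)=Cd^2\log n/\sqrt n\le C/\log n$. Markov's inequality gives (7). ∎

Now let $F=F_1+G$ with $F_1\in\mathcal H_1$ and $G\in\mathcal N$. On $\mathcal A$ let $u\in U$ be the least squares fit to the vector $F_1^\circ$. Move a constant between $F_1$ and $G$ so that $\int_0^1u=0$, and put
$$G'=G+\overline{u^\flat}\in\mathcal N^+ .$$

**Lemma 4.** *On $\mathcal A$,*
$$\mathcal D(u)\le C\|F\|_n^2,\qquad\|G'\|_n\le C\|F\|_n,\qquad\|F_1\|_n\le CL\|F\|_n .$$
*Moreover, $u$, $G$ and $G'$ are linear functions of $F$.*

*Proof.* If $T_i$ and $x$ lie in the same fine cell, then $K_g^1(T_i,x)\ge c/g$. For fixed $x_1$, the value $F_1(i,x)$ is affine in $T_i$. Integrating over $x_1$ cell by cell gives
$$\|F_1-F_1^\circ\|_n^2\ge c\,\|F_1^\circ-u\|_n^2 .$$
By (2), we obtain $\|F_1-u\|_n\le C\|F\|_n$, and hence $\|u+G\|_n\le C\|F\|_n$.

Now $u+G=\xi_u+(\bar u+G)$, and $\bar u+G\in\mathcal N^+$. So (7) gives
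$$\|u+G\|_n^2\ge\|\xi_u\|_n^2-\langle\xi_u,S\xi_u\rangle_n\ge\mathcal D(u)/4 .$$
This is the first bound.

On $\mathcal A_0$ we have $\|v\|_n\le C\|v\|_2$ for $v\in U$. Lemma 1(i) and $\int u=0$ therefore give
$$\|u^\sharp\|_n+\mathcal D(u^\sharp)^{1/2}\le C\|F\|_n,\qquad\|u^\flat\|_\infty\le CL\|F\|_n .$$
The bound for $F_1$ follows. Also $\mathcal D(u^\flat)^{1/2}\le\mathcal D(u)^{1/2}+\mathcal D(u^\sharp)^{1/2}\le C\|F\|_n$. The bound for $G'$ now follows from (7) and the identity
$$G'=(u+G)-u^\sharp-\xi_{u^\flat}.$$
Finally, $F=0$ forces $F_1=0$. So the normalized decomposition is unique, and hence linear. ∎

*Proof of Theorem 2.* Combine Lemmas 3 and 4. A constant added to $\hat G$ does not change (3), because the weights sum to zero. ∎

## 4 Asymptotic properties of the estimator

**Theorem 3.** *Assume (A1)–(A4) and $d\nu\le n^{1/4}/\log n$. Then*
$$\sup_{0\le x\le1}|\hat m_1(x)-\tilde m_1(x)|=O_P\Big(\sqrt{d\nu/n}+n^{-21/50}\log n\Big)\tag{8}$$
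*and*
$$\|\hat m_1-m_1\|_2^2=O_P\big(n^{-4/5}+d\nu/n\big).\tag{9}$$

The second term in (8) is $o(n^{-2/5})$. The next theorem shows that the first term cannot be avoided.

**Theorem 4.** *For every $d\ge4$ and $\nu\ge1$ there is a uniform law on a convex body that satisfies (A2), has $1/(1-R_1^2)=\nu$, and has the properties below. If $\nu=1$, all its coordinates are uncorrelated. In (ii) and (iii) the errors are standard normal and the estimator may use the design law.*

*(i) There is an additive function $\psi$ with $E\{X_1-\psi(X_{-1})\}^2\le144/(d\nu)$.*

*(ii) For every estimator $\check m$ there is a regression function satisfying (A3) under which*
$$P\big(\|\check m-m_1\|_2^2\ge c\min(1,d\nu/n)\big)\ge1/4 .$$

*(iii) If $\limsup_n d\nu\,n^{-1/5}>0$, no estimator satisfies $\|\check m-\tilde m_1\|_2=o_P(n^{-2/5})$ uniformly over the regression functions in (A3).*

**Corollary 1.** *Assume (A1) and (A4), and let $d=d_n\ge4$ and $\nu=\nu_n\ge1$. There is an estimator $\check m$ with*
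$$\sup_{0\le x\le1}|\check m(x)-\tilde m_1(x)|=o_P(n^{-2/5})$$
*uniformly over all models satisfying (A2) and (A3) if and only if $d\nu=o(n^{1/5})$. In that case $\hat m_1$ is such an estimator.*

**Corollary 2.** *Let $d\ge4$ and $d\nu\le n^{1/4}/\log n$. Over the models satisfying (A2) and (A3), the minimax rate in probability for $\|\check m-m_1\|_2^2$ is $n^{-4/5}+d\nu/n$.*

Corollary 1 follows from (8) and Theorem 4(iii). Corollary 2 follows from (9), Theorem 4(ii) and the univariate lower bound of Stone (1982).

**Remark 2.** If $d\nu=o(n^{1/5})$, every limit law for $n^{2/5}\{\tilde m_1(x)-m_1(x)\}$ carries over to $\hat m_1$. The familiar local linear bias and variance therefore apply. The threshold refers to the worst design in the class, and a particular design may allow a larger $d$. We do not determine the minimax rate beyond the range (5). Nor do we treat smooth backfitting with the single bandwidth $h$.

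For the proofs we need bounds on the weights. The set $[x-h/2,x+h/2]\cap[0,1]$ contains two intervals of length $h/6$ at distance $h/6$. So on $\mathcal A_0$ the smallest eigenvalue of $M(x)$ is at least $c$, and
$$|a_l(x)|\le C,\qquad\frac1N\sum_i|w_i(x)|\le C,\qquad\int_0^1|\ell_i(y)|\,dy\le C .\tag{10}$$

Let $F^*=F_1^*+G^*\in\mathcal H_{add}$ be given by $f_j=m_j$ and $f_j^{(1)}=m_j'$, and put $D=\hat F-F^*$. Taylor's formula and $dg^2=n^{-1/2}$ give
$$|Y_i-\varepsilon_i-F^*(i,x)|\le B/\sqrt n,\qquad|\eta_i-G^*(i,x)|\le B/\sqrt n\tag{11}$$
wherever the kernel is positive.

**Lemma 5.** *Let $\Psi$ be a bounded linear functional on $\mathcal H_{add}$ that depends only on the covariates. Then*
$$E\big[|\Psi(D)|^5\mid X\big]^{1/5}\le C\|\Psi\|/\sqrt n ,$$
*where the conditioning is on all covariates.*

*Proof.* Write $\Psi=\langle\rho,\cdot\rangle_n$ with $\rho\in\mathcal H_{add}$. Since $\hat F$ is the projection of $Y$,
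$$\Psi(D)=\langle\rho^\circ,\varepsilon\rangle_n+\langle\rho,Y-\varepsilon-F^*\rangle_n .$$
Apply the Marcinkiewicz–Zygmund inequality to the first term and (11) to the second. ∎

*Proof of Theorem 3.* We work on $\mathcal A$. Let $u$, $G$ and $G'$ be the objects of Lemma 4 for $F=D$. Then $G$ equals $\hat G-G^*$ up to a constant. By (3), (10) and (11), uniformly in $x$,
$$\hat m_1(x)-\tilde m_1(x)=\langle w(x),\overline{u^\flat}\rangle_n-\langle w(x),G'\rangle_n+O(n^{-1/2}).\tag{12}$$

The first term is at most $C\|u^\flat\|_\infty\le C\max_j|u_j-u_1|$ in absolute value, because $\sum_ju_j=0$. By Lemmas 1(i) and 4, the functional $F\mapsto u_j-u_k$ has norm at most $C\sqrt{r|j-k|}$. So Lemma 5 bounds the conditional $L_5$ norm of $u_j-u_k$ by $C\sqrt{r|j-k|/n}$.

Each $u_j-u_1$ is a sum of increments over dyadic blocks, with at most one block of each length $2^l\le r$. There are at most $r/2^l$ blocks of that length. Hence
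$$E\Big[\max_j|u_j-u_1|^5\Bigm| X\Big]^{1/5}\le C\sum_{2^l\le r}\Big(\frac r{2^l}\Big)^{1/5}\sqrt{\frac{r2^l}n}\le\frac{CL}{\sqrt n}.\tag{13}$$

Consider the second term of (12). The centring vector $\int\ell(y)dy$ has bounded entries, so by Lemmas 4 and 5 it contributes $O_P(n^{-1/2})$. By (10) it remains to bound $\sup_x|\langle v_x,G'\rangle_n|$, where $v_x$ stands for $v_{x,0}$ or $v_{x,1}$. We split
$$\langle v_x,G'\rangle_n=\langle\bar v_x,G'\rangle_n+\langle\xi_{v_x},G'\rangle_n=:\phi_1(x)+\phi_2(x).$$
Both functions are Lipschitz. For a Lipschitz function $\phi$ on $[0,1]$ and $k\in\{2,5\}$, the Sobolev inequality on intervals of length $h$ gives
$$\sup_x|\phi(x)|^k\le\frac Ch\int_0^1\big(|\phi|^k+|h\phi'|^k\big)\,dx .\tag{14}$$
Let $v$ be either $v_x$ or $h\,\partial_xv_x$. In both cases $\|v\|_1\le C$ and $\|v\|_\infty\le C/h$.

Lemma 1(ii) and Rosenthal's inequality for nonnegative variables give
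$$E\|\bar v\|_n^5\le C\{E\bar v(Z)^2\}^{5/2}+CN^{-3/2}h^{-3}E\bar v(Z)^2\le C(L\log n)^{5/2}.$$
By Lemmas 4 and 5, $E[\mathbf 1_{\mathcal A}|\langle\bar v,G'\rangle_n|^5]\le C(L\log n/n)^{5/2}$. Now (14) with $k=5$ yields
$$\sup_x|\phi_1(x)|=O_P\Big(h^{-1/5}\sqrt{L\log n/n}\Big)=O_P\Big(\frac{L+h^{-2/5}\log n}{\sqrt n}\Big).\tag{15}$$

Since $G'\in\mathcal N^+$, the functional $F\mapsto\langle\xi_v,G'\rangle_n$ has norm at most $C\langle\xi_v,S\xi_v\rangle_n^{1/2}$. Lemmas 2 and 5 and equation (6) give
$$E\big[\mathbf 1_{\mathcal A}\langle\xi_v,G'\rangle_n^2\big]\le\frac Cn\cdot\frac{d\log n}{g\,nh^2}.$$
We have $1/(gnh^3)\le Cn^{-1/40}$. So (14) with $k=2$ shows that $\sup_x|\phi_2(x)|=O_P(\sqrt{d/n})$. Together with (12), (13) and (15), this proves (8).

On $\mathcal A_0$ the uncentred oracle estimator has conditional bias $O(h^2)$ and conditional variance $O(1/(nh))$, uniformly in $x$. Centring does not increase the $L_2$ error, because $\int m_1=0$. Hence $\|\tilde m_1-m_1\|_2^2=O_P(n^{-4/5})$, and (9) follows from (8). ∎

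*Proof of Theorem 4.* Put $k=\lfloor(d-2)/2\rfloor\ge1$. Let $(t,a,b)$ be uniform on the convex body
$$\{(t,a,b)\in\mathbb R\times\mathbb R^k\times\mathbb R^k:\ |a|^2\le1+t,\ |b|^2\le1-t\}.$$
The density of $t$ is proportional to $(1-t^2)^{k/2}$, so $\operatorname{Var}t=1/(k+3)$. Each coordinate of $a$ and $b$ has variance $1/(k+2)$. By symmetry all coordinates are centred and uncorrelated. The ratio $|a|^2/(1+t)$ is independent of $t$ and has the Beta$(k/2,1)$ law. It follows that $\Phi=\sqrt{k+3}\,(1+t-|a|^2)$ satisfies
$$E\Phi^2=(k+3)\cdot\frac{k+4}{k+3}\cdot\frac8{(k+2)(k+4)}=\frac8{k+2}\le\frac{16}d .$$

Let $X_2$ be an independent centred uniform variable with variance one. Let $X_3,\dots,X_{2k+2}$ be the coordinates of $\sqrt{k+2}\,(a,b)$. If $d$ is odd, add one more independent variable distributed as $X_2$. Finally put
$$X_1=\tfrac12+s\Big(\nu^{-1/2}\sqrt{k+3}\;t+\sqrt{1-1/\nu}\;X_2\Big),$$
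where $s>0$ is chosen so that $P(0\le X_1\le1)=1/3$.

Then $X$ is uniform on a convex body, (A2) holds, and $1/(1-R_1^2)=\nu$. The density of $X_1$ has supremum at least $1/3$, so $s\le3$ by (19) below. The variable $s\nu^{-1/2}\Phi$ equals $X_1-1/2$ plus an additive quadratic function of $X_{-1}$. Its second moment is at most $144/(d\nu)$. This proves (i).

Put $\theta=\min\{1,\sqrt{d\nu/n}\}/12$. Compare the regression functions $0$ and $\theta s\nu^{-1/2}\Phi$. Both satisfy (A3), and their first components are $0$ and $\theta(x-1/2)$. The Kullback–Leibler divergence between the two laws of the sample is at most $72n\theta^2/(d\nu)\le1/2$. By Pinsker's inequality, the two error probabilities of any test add up to at least $1/2$. The first components are at $L_2$ distance $\theta/\sqrt{12}$, so (ii) follows.

For (iii), pass to a subsequence on which $n^{-2/5}=O(\theta)$. Under both hypotheses $m_1$ is linear, so the oracle estimator has no bias. The event $\mathcal A_0$ has probability tending to one, whatever $d$ is. By (10),
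$$\int_0^1\{\tilde m_1(x)-m_1(x)\}(x-\tfrac12)\,dx=O_P(n^{-1/2}).$$
Suppose that $\|\check m-\tilde m_1\|_2=o_P(n^{-2/5})$ under both hypotheses. Then $\int_0^1\check m(x)(x-1/2)dx$ is $o_P(\theta)$ under the first and $\theta/12+o_P(\theta)$ under the second. This gives a consistent test, which is impossible. ∎

## Appendix A A variance inequality

The notation in the appendices is independent of the main text, except for $p_0$, $d$, $L$ and the assumptions.

The next lemma adapts the method of OpenAI (2026), and (17) below comes from the tensor estimate in Lemma 6.1 of that paper. Liu, Sun and Xiong (2026) use the method without symmetry. Section 3 of the preprint *A proof of Dar's conjecture* (2026) contains a related estimate for a potential with two convex summands. We include the calculation so that the form needed here can be checked.

**Lemma 6.** *Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a convex body. Let $Q_1,Q_2$ be bounded, lower semicontinuous convex functions on $\Omega$, and let $\mu$ have density proportional to $e^{-Q_1-Q_2}$ on $\Omega$. Then*
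$$\inf_{\ell\text{ affine}}E_\mu(Q_1-Q_2-\ell)^2\le m .$$

*Proof.* We first treat smooth convex functions $Q_1,Q_2$ on all of $\mathbb R^m$, with bounded Hessians. Put $V=Q_1+Q_2$ and $H=\nabla^2V$, and assume $H\succeq\epsilon I$ for some $\epsilon>0$. Translate so that $\mu$ is centred.

We use the following form of the moment measure theorem. There is a smooth convex $\varphi$ such that $z\mapsto x=\nabla\varphi(z)$ is a diffeomorphism of $\mathbb R^m$ carrying $e^{-\varphi}dz$ to $\mu$, and $\nabla^2\varphi$ is positive definite and bounded. See Cordero-Erausquin and Klartag (2015) and Klartag (2014), and Liu, Sun and Xiong (2026, Section 3.1) for the version on the whole space.

Write $\tau(x)=\nabla^2\varphi(z)$. Derivatives are taken in $x$, and repeated indices are summed. The tensor $\tau_{ce}\partial_e\tau_{ab}=\partial^3\varphi/\partial z_a\partial z_b\partial z_c$ is fully symmetric. Let $\delta W=\nabla V\cdot W-\operatorname{div}W$, applied row by row to matrices. This is the adjoint of the gradient in $L_2(\mu)$, and
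$$\partial_b\,\delta W=\delta\,\partial_bW+H_{bc}W_c .\tag{16}$$
Integration by parts in $z$ gives $\delta\tau=x$ (Fathi, 2019). Since $\tau$ and $H$ are bounded, this implies $E\operatorname{tr}(H\tau)=E\,x\cdot\nabla V=m$. Define $Au=\delta(\tau\nabla u)=x\cdot\nabla u-\operatorname{tr}(\tau\nabla^2u)$.

For $u\in C_c^\infty$ put
$$P=\tau\nabla^2u,\qquad S=P\tau,\qquad W=\delta S,\qquad G=\delta W .$$
Expanding both sides, and using $\delta\tau=x$ and the symmetry above, gives $W=\tau\nabla(A-1)u$. Hence $G=A(A-1)u$. We claim that
$$E\operatorname{tr}(HS\tau^{-1}S)\le EG^2 .\tag{17}$$

Let $J_{ab}=\partial_bW_a$. The field $W$ is a gradient in the variable $z$, so $J\tau$ is symmetric. Thus $J-P$ is a symmetric matrix times $\tau^{-1}$, and $\operatorname{tr}(J-P)^2\ge0$. By (16),
$$EG^2=E\operatorname{tr}J^2+E\,W^\top HW\ge2E\operatorname{tr}(JP)-E\operatorname{tr}P^2 .$$
Apply (16) to $W=\delta S$ and to $x=\delta\tau$. Multiply the results by $P_{ba}$ and $(P^2)_{ba}$ respectively, and integrate by parts. This gives
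$$E\operatorname{tr}(JP)=E\operatorname{tr}(HS\tau^{-1}S)+E\,\partial_bS_{ac}\,\partial_cP_{ba},$$
$$E\operatorname{tr}P^2=E\operatorname{tr}(HS\tau^{-1}S)+E\,\partial_b\tau_{ac}\,\partial_c(P^2)_{ba}.$$
So it suffices to show that
$$R=2\,\partial_bS_{ac}\,\partial_cP_{ba}-\partial_b\tau_{ac}\,\partial_c(P^2)_{ba}\ge0 .$$

This expression is invariant under linear changes of coordinates, so we may assume $\tau=I$ at the given point. Put $T_{abc}=\partial_{abc}u$ and $K_{abc}=\partial_{ai}u\;\partial_c\tau_{ib}$. The tensor $K$ is symmetric in its last two indices. Put $k=K_{abc}K_{cab}$, so that $k\le|K|^2$. Then
$$\partial_bS_{ac}=T_{abc}+K_{abc}+K_{cab},\qquad\partial_cP_{ba}=T_{abc}+K_{abc},$$
$$\partial_b\tau_{ac}\,\partial_c(P^2)_{ba}=2\langle T,K\rangle+|K|^2+k .$$
The symmetrization $K^s$ of $K$ satisfies $|K^s|^2=(|K|^2+2k)/3$. Therefore
$$R=2|T|^2+4\langle T,K\rangle+|K|^2+k=2|T+K^s|^2+\tfrac13(|K|^2-k)\ge0 .$$
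This proves (17).

Now put $Q=Q_1-Q_2$. Since $-H\preceq\nabla^2Q\preceq H$, we can write $\nabla^2Q=H^{1/2}OH^{1/2}$ with $\|O\|\le1$. Two integrations by parts, the Cauchy–Schwarz inequality and (17) give
$$|E\,GQ|=|E\operatorname{tr}(S\nabla^2Q)|\le\{E\operatorname{tr}(HS\tau^{-1}S)\}^{1/2}\{E\operatorname{tr}(H\tau)\}^{1/2}\le\sqrt{m\,EG^2}.\tag{18}$$

It remains to show that the closure of these test functions $G$ contains the orthogonal complement of the affine functions. The operator $A$ is the weighted Laplacian of the metric $\tau^{-1}$, which is complete because $\tau$ is bounded. By Chernoff (1973), all powers of $A$ are essentially self-adjoint on $C_c^\infty$. Hence this space is a core for $A(A-1)$.

Suppose that $f\in L_2(\mu)$ is orthogonal to all $G$. Then $f$ lies in the kernel of $A(A-1)$, so there are $u_j\in C_c^\infty$ with $u_j\to f$ and $A(A-1)u_j\to0$ in $L_2(\mu)$. Thus
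$$E\operatorname{tr}(\tau\nabla^2u_j)^2=E\,u_jA(A-1)u_j\to0 ,$$
and $f$ is affine. A direct proof of this step is in OpenAI (2026, Section 5). Now (18) proves the lemma in the smooth case.

In the general case, start from $\min_{y\in\Omega}\{Q_i(y)+j|x-y|^2\}$. Mollify with a symmetric kernel at scale $1/j$ and add $|x|^2/j$. The resulting functions $Q_{i,j}$ are of the type just treated. They converge to $Q_i$ locally uniformly in the interior of $\Omega$, and to $+\infty$ outside $\Omega$. They are bounded below by $\inf Q_i+\operatorname{dist}(x,\Omega)^2$, so the normalizing constants converge. The optimal affine functions are bounded in $L_2$ of a fixed interior ball, and so have a convergent subsequence. Fatou's lemma completes the proof. ∎

## Appendix B Proof of Proposition 1

We use three standard facts.

- Marginals of log-concave functions are log-concave (Prékopa's theorem).
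- A log-concave density $f$ on $\mathbb R$ with standard deviation $\sigma$ satisfies
$$12^{-1/2}\le\sigma\sup f\le1 .\tag{19}$$
- If $X$ has a log-concave density $e^{-V}$ on $\mathbb R^d$, then $\operatorname{Var}V(X)\le d$. See Fradelizi, Madiman and Wang (2016), who credit Nguyen and Wang.

**Lemma 7.** *Let $p_0$ be a log-concave density on $\mathbb R^d$, $d\ge2$. Let $\rho^2$ be the mean squared error of the best affine predictor of the first coordinate from the others. Then, for $a\ge0$,*
$$O(a):=\int\min\{p_0(x),p_0(x+ae_1)\}\,dx\ge1-48\,a\sqrt d/\rho .$$

*Proof.* First let $(T,Z)$ be uniform on a convex body
$$K=\{(t,z):z\in\Omega,\ f_-(z)\le t\le f_+(z)\}\subset\mathbb R^m,\qquad m\ge3,$$
with affine prediction error $\rho_K^2$. Put $l=f_+-f_-$, and let $\bar l$ be its mean under the uniform law $P_\Omega$ on $\Omega$.

Since $l$ is concave, $s\mapsto P_\Omega(l\ge s)$ is log-concave, and it equals one at zero. It is therefore submultiplicative, which gives $E_\Omega l^k\le k!\,\bar l^k$ by induction. With $\lambda=1/(2\bar l)$ we obtain $E_\Omega e^{\lambda l}\le2$.

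Apply Lemma 6 with $Q_1=\lambda f_-$ and $Q_2=-\lambda f_+$. Under the law $\mu$ with density proportional to $e^{\lambda l}$, the midpoint $(f_++f_-)/2$ has an affine approximation with mean squared error at most $(m-1)\bar l^2$. The density of $Z$ with respect to $\mu$ is $(l/\bar l)e^{-\lambda l}E_\Omega e^{\lambda l}\le2$. Also
$$E\operatorname{Var}(T\mid Z)=E_\Omega l^3/(12\bar l)\le\bar l^2/2 .$$
Hence $\rho_K^2\le2m\bar l^2$. Since $\operatorname{vol}\{K\cap(K+ae_1)\}=\int(l-a)_+$,
$$\operatorname{vol}\{K\cap(K+ae_1)\}\ge\tfrac12\operatorname{vol}K\qquad\text{for }0\le a\le\rho_K/\sqrt{8m}.\tag{20}$$

Now let $p_0=e^{-V}$. Put $\xi=V-E_{p_0}V$ and $\omega=(1-\xi/(2d))_+$. The inequalities $1-y^2\le(1-y)e^y\le1$ for $y\le1$ and Bernoulli's inequality give
$$1-\frac{\xi^2}{2d}\le\omega^{2d}e^\xi\le1 .$$
As $E_{p_0}\xi^2\le d$, the density $\tilde p$ proportional to $\omega^{2d}$ satisfies $\tilde p\le2p_0$. It is the $x$-marginal of the uniform law on the convex body
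$$K=\overline{\{(x,y)\in\mathbb R^d\times\mathbb R^{2d}:|y|<\omega(x)\}}.$$

The vector $y$ has conditional mean zero given $x$, so it does not help in affine prediction. Every residual $x_1-\ell(x_{-1})$ has density at most $1/\rho$ under $p_0$, by (19). Its density under $\tilde p$ is then at most $2/\rho$, so (19) gives $\rho_K^2\ge\rho^2/48$.

Apply (20) with $m=3d$ and $a_*=\rho/(34\sqrt d)$. The overlap of two marginals is at least that of the joint laws, and $p_0\ge\tilde p/2$. Thus $O(a_*)\ge1/4$. The function $O$ is log-concave and $O(0)=1$. So for $a\le a_*$,
$$O(a)\ge4^{-a/a_*}\ge1-48a\sqrt d/\rho .$$
For $a>a_*$ the asserted lower bound is negative. ∎

*Proof of Proposition 1.* Put $\alpha_0=\alpha/B$. Under $p_0$ the three events in (A2) have probability at least $\alpha_0$. The two outer events show that the standard deviation of $X_1$ is at least $\alpha_0$. The middle event and (19) show that it is at most $1/\alpha_0$. Hence $p_{0,1}\le1/\alpha_0$. By Chebyshev's inequality, $p_{0,1}$ has mass at most $\alpha_0/4$ outside some interval $[-C,C]$. Since $p\le Bp_0$, the affine prediction error under $p_0$ satisfies
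$$\rho^2\ge\operatorname{Var}_p(X_1)/(B\nu)\ge c/\nu .$$

Let $\phi\le p_{0,1}$ be any log-concave function with $\int\phi\ge1-\alpha_0/2$. It has mass at least $\alpha_0/4$ on each of $[-C,0)$ and $(1,C]$. So it exceeds a positive constant at some point of each interval. By log-concavity, $\phi\ge c$ on $[0,1]$. Taking $\phi=p_{0,1}$ proves the first assertion.

The function $q(t,s)=\int\min\{p_0(t,z),p_0(s,z)\}dz$ is jointly log-concave, and $q(t,t)=p_{0,1}(t)$. By Lemma 7 there is $a_0=c/L$ with $O(a_0)\ge1-\alpha_0/2$. Taking $\phi(t)=q(t,t\pm a_0)$ shows that $q(t,t\pm a_0)\ge c\,p_{0,1}(t)$ on $[0,1]$. For $0\le a\le a_0$, log-concavity then gives
$$q(t,t\pm a)\ge c^{a/a_0}p_{0,1}(t)\ge p_{0,1}(t)-CLa .$$
The left side of (4) equals $p_{0,1}(t)-q(t,s)$. This proves (4) for $|t-s|\le a_0$. For larger distances it follows from $p_{0,1}\le C$. ∎
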